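\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[margin=1in]{geometry}
\newcommand{\svee}{\varovee}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\E}{\mathcal{E}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\title{The most associative addition on a finite symmetric scale\\ and its stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a finite symmetric chain with $n$ elements, we call addition any commutative isotone operation for which $0$ is neutral and $-a$ is an opposite of $a$. We show that every addition has at least $(n-1)^2$ non-associative triples, and that the symmetric maximum is the only one attaining this bound. Our main result is a stability theorem: for every fixed $\delta>0$, an addition with $(n-1)^2+\xi$ non-associative triples differs from the symmetric maximum on $O(n^{\delta}(n+n^{1/3}\xi^{2/3}))$ pairs. A matching construction shows that, for fixed $1<\alpha\leq2$, the least excess $\xi$ of an addition differing from it on at least $n^\alpha/2$ pairs is $n^{(3\alpha-1)/2+o(1)}$. In particular, an addition with at most $n^{5/2-\delta}$ non-associative triples agrees with the symmetric maximum on almost all pairs, while one with $O(n^{5/2})$ may agree with it on almost none. Applications to ring-like structures and to rounded arithmetic are given.
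\end{abstract}

\section{Introduction}
Let $L=\{-k,\ldots,k\}$, $k\geq1$, be a finite chain made of a positive part, its mirror image and a central zero, and put $n:=2k+1$. The integers serve only as labels. Scales of this kind express qualitative gains and losses in decision making, and the numbers available on a computer form one too. In both settings one would like to add elements of $L$ as one adds real numbers.

For this purpose Grabisch \cite{gra04} proposed the \emph{symmetric maximum}
\[
a\svee b:=\begin{cases}0,&\text{if } b=-a,\\ \text{the argument of larger absolute value},&\text{otherwise},\end{cases}
\]
and based on it an ordinal M\"obius transform and a symmetric Sugeno integral \cite{gra03}. His goal was to come as near to the ring of real numbers as the order allows. The operation is not associative, which has led to a theory of computation rules \cite{gra04,cogr13}. We study the question which precedes that theory: how much non-associativity is unavoidable, and could some other operation do nearly as well?

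\bigskip

We call \emph{addition} any operation $\oplus:L^2\longrightarrow L$ such that
\begin{itemize}
\item[(\textbf{A1})] $\oplus$ is commutative, and $a\oplus0=a$ for all $a$;
\item[(\textbf{A2})] $a\oplus(-a)=0$ for all $a$;
\item[(\textbf{A3})] $\oplus$ is isotone in each argument.
\end{itemize}
We do not ask that $\oplus$ extend the maximum, nor that it be \emph{odd}, i.e.\ satisfy $-(a\oplus b)=(-a)\oplus(-b)$. Without (\textbf{A3}), the cyclic group would be an associative solution. Without (\textbf{A2}), one could keep the argument of larger absolute value and break ties in favour of the positive one. Under all three conditions associativity is impossible, and we measure its failure by
\[
\nu(\oplus):=\#\{(x,y,z)\in L^3\mid (x\oplus y)\oplus z\neq x\oplus(y\oplus z)\}.
\]
We also introduce the \emph{excess} and the \emph{distance to the symmetric maximum}:
\[
\xi(\oplus):=\nu(\oplus)-(n-1)^2,\qquad d(\oplus):=\#\{(a,b)\in L^2\mid a\oplus b\neq a\svee b\}.
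\]
Our results are the following.
\begin{enumerate}
\item Every addition has $\xi\geq0$, with equality only for $\svee$ (Theorem \ref{th:min}).
\item For every $\delta>0$, all additions satisfy $d\leq K_\delta\,n^\delta(n+n^{1/3}\xi^{2/3})$, where $K_\delta$ depends only on $\delta$ (Theorem \ref{th:main}). This is the main result.
\item For each fixed $1<\alpha\leq2$, this bound is attained up to a factor $n^{o(1)}$ by odd additions with $d$ of order $n^\alpha$ (Theorem \ref{th:sharp}).
\end{enumerate}
Hence the maximum need not be postulated: it is forced by near-associativity alone. It remains forced on almost all pairs when the number of failures is allowed to grow from $(n-1)^2$ to $n^{5/2-\delta}$, and it is no longer forced at order $n^{5/2}$.

\bigskip

The closest earlier result is the optimality statement in Section 3 of \cite{gra04}: among odd operations which satisfy (\textbf{A2}) and extend the maximum, none is associative on a larger domain than $\svee$. It needs neither finiteness nor isotonicity, but it leaves free only the values at arguments of opposite signs. Grabisch, De Baets and Fodor \cite{grbafo04} replaced the maximum by other t-conorms on a real interval. In their concluding remarks they observe that no group can be obtained on a finite scale, and that there ``the best choice seems to be the symmetric maximum''. Our theorems prove this among all additions, with $\nu$ as the criterion.

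For unordered operations, the counting of non-associative triples goes back to Sz\'asz \cite{sza53}; see \cite{kep81,drjeke97} for commutative and other groupoids. Structure theorems are known when the operation is cancellative. Quasigroups with few non-associative triples were studied by Dr\'apal \cite{dra83}, and they are close to groups by a theorem of Levi. The latter is reported by Gowers and Long \cite{golo20}, who treat the case where a positive proportion of the triples is associative. These results do not apply here, since an addition is never cancellative and the extremal one is far from any group. We are not aware of an earlier stability theorem in the ordered setting. Our proofs use none of the results just quoted.

\bigskip

Section 2 fixes the notation. Section 3 solves the extremal problem, and Section 4 constructs almost associative additions far from $\svee$. Section 5 states the stability theorem and develops the tools for its proof, which is completed in the Appendix. Section 6 gives applications and open questions.

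\section{Preliminaries}
Throughout, $\oplus$ is an addition on $L$. The signs $+$ and $-$ refer to ordinary arithmetic on labels, and intervals are intervals of integers. The \emph{translation} by $b$ is the isotone map $T_bz:=z\oplus b$. We have $T_bz\geq z$ if $b\geq0$, and $T_bz\leq z$ if $b\leq 0$. Also $a\oplus b\geq0$ if $a\geq-b$, and $a\oplus b\leq 0$ if $a\leq -b$.

The \emph{dual} of $\oplus$ is $(a,b)\mapsto-((-a)\oplus(-b))$. It is an addition with the same $\nu$ and $d$.

\begin{defn}
A triple $(x,y,z)$ is \emph{defective} if its three \emph{values}
\[
(x\oplus y)\oplus z,\qquad (y\oplus z)\oplus x,\qquad (z\oplus x)\oplus y
\]
are not all equal. It is \emph{essential} if it is defective and no two of its entries are opposite.
\end{defn}
Both properties depend only on the multiset $\{x,y,z\}$. A triple containing $0$, or with three equal entries, is not defective. If $(x,y,z)$ is not defective, then
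\[
T_xT_yz=T_yT_xz=T_{x\oplus y}z.
\]
If a defective multiset has distinct entries, at least four of its six orderings are non-associative. If it has a repeated entry, exactly two of its three orderings are.

\section{The least number of non-associative triples}
\begin{thm}\label{th:min}
For any addition $\oplus$ on $L$:
\begin{itemize}
\item[(i)] $\nu(\oplus)\geq(n-1)^2$, and there are at most $\frac32\xi(\oplus)$ essential triples;
\item[(ii)] $\nu(\oplus)=(n-1)^2$ if and only if $\oplus=\svee$.
\end{itemize}
\end{thm}
\begin{proof}
(i) Fix $b>0$. If $z>0$ and $(z\oplus b)\oplus(-b)=z$, then $z\oplus b$ determines $z$. It also lies in $[b+1,k]$, since $z\oplus b=b$ would give $z=0$. So there are at most $k-b$ such $z$, and $\{z,b,-b\}$ is defective for at least $b$ positive $z$. By duality it is defective for at least $b$ negative $z$.

At most two of these multisets have a repeated entry, so they yield at least $8b-4$ non-associative triples. Different values of $b$ give different multisets. Thus at least $\sum_{b=1}^k(8b-4)=(n-1)^2$ non-associative triples are not essential. At most $\xi$ non-associative triples are therefore essential, and they make up at least two thirds of all essential triples.

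(ii) Consider $\svee$ first. If the entries of largest absolute value in a triple are equal, all three values equal that entry. The other multisets are $\{z,b,-b\}$ with $|z|\leq b$ and $b>0$. For $0<|z|<b$ the values are $z,0,0$, giving four non-associative triples, and $z=\pm b$ gives two each. Hence $\nu(\svee)=(n-1)^2$.

Conversely, if $\xi=0$ there is no essential triple. We show by induction on $k$ that this forces $\oplus=\svee$, the scale $\{0\}$ being trivial. Clearly $k\oplus k=k$. For $|a|<k$ the triple $(k,k,a)$ is not defective, and $k\oplus a\geq0$, so
\[
k\oplus a=(k\oplus k)\oplus a=(k\oplus a)\oplus k=k.
\]
Dually $(-k)\oplus a=-k$, so $\oplus$ and $\svee$ agree when an argument is $\pm k$. If $|a|,|b|<k$ and $a\oplus b=k$, then $a\neq-b$, and $(a,b,-k)$ has values $0$ and $-k$, so it is essential. Dually $a\oplus b\neq-k$. Hence $\oplus$ restricts to an addition on $[-k+1,k-1]$ without essential triples, and the induction hypothesis applies.
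\end{proof}

\section{Almost associative additions far from the symmetric maximum}
Truncated addition of integers has $\Theta(n^3)$ non-associative triples, because overflow is frequent. One can make overflow rare by keeping only about $\sqrt n$ numerical values and giving many labels to the small ones. We say that an addition has \emph{unique opposites} if $a\oplus b=0$ only for $b=-a$.

\begin{lem}\label{lem:gadget}
For all large $\kappa$ there is an odd addition on $[-\kappa,\kappa]$, with unique opposites, such that $\nu=O(\kappa^{5/2})$ and $d=4\kappa^2-O(\kappa^{3/2})$.
\end{lem}
\begin{proof}
Let $\mu:=\lfloor\sqrt\kappa\rfloor$. Choose an odd isotone surjection $\varphi:[-\kappa,\kappa]\longrightarrow[-3\mu,3\mu]$ with $\varphi^{-1}(0)=\{-1,0,1\}$, whose fibre over $v$ has $O(\mu)$ elements if $1\leq|v|\leq\mu$, and one element if $|v|>\mu$. Let $\rho$ be an odd right inverse of $\varphi$, extended by $\rho(v):=\kappa\sign v$ for $|v|>3\mu$. Define
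\[
a\oplus b:=\begin{cases}
a\svee b,&\text{if } \min(|a|,|b|)\leq1,\\
\sign(a+b),&\text{if } \varphi(a)=-\varphi(b)\neq0,\\
\rho(\varphi(a)+\varphi(b)),&\text{otherwise}.
\end{cases}
\]
This operation is odd, satisfies (\textbf{A1}) and (\textbf{A2}), and has unique opposites.

It is isotone in $b$ when $|a|\leq1$, since $\svee$ is. Let $|a|\geq2$. Then $v:=\varphi(a\oplus b)$ is the truncation of $\varphi(a)+\varphi(b)$ to $[-3\mu,3\mu]$, so it is isotone in $b$. On a set of $b$ where $v$ is constant, $a\oplus b$ equals $\sign(a+b)$ if $v=0$, equals $a$ if $v=\varphi(a)$, and equals $\rho(v)$ otherwise. Thus (\textbf{A3}) holds.

Call $a$ \emph{ordinary} if $1\leq|\varphi(a)|\leq\mu$. All but $O(\mu)$ elements are ordinary. Let $x,y,z$ be ordinary, and suppose that none of $\varphi(x)+\varphi(y)$, $\varphi(y)+\varphi(z)$ and $\varphi(x)+\varphi(y)+\varphi(z)$ is zero. Then both bracketings give $\rho(\varphi(x)+\varphi(y)+\varphi(z))$. Only $O(\mu\kappa^2)$ triples have been excluded.

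Lastly, if $a,b$ are ordinary and $a\neq-b$, then $\varphi(a\oplus b)$ differs from $\varphi(a)$ and $\varphi(b)$, whereas $a\svee b\in\{a,b\}$. This gives the value of $d$.
\end{proof}

Intermediate distances are obtained by a signed form of the ordinal sum of Clifford \cite{cli54}, also used in \cite{grbafo04}. Cut $[1,k]$ into consecutive intervals $P_1,P_2,\ldots$, and endow each \emph{piece} $(-P_i)\cup\{0\}\cup P_i$ with an addition having unique opposites. For $a,b$ in no common piece, put $a\oplus b:=a\svee b$.

\begin{lem}\label{lem:sum}
An ordinal sum is an addition. Its distance $d$ and its excess $\xi$ are the sums of those of its pieces.
\end{lem}
\begin{proof}
Fix $a\neq0$. As $b$ increases, $a\oplus b$ is first equal to $b$, in the higher pieces. It then stays in the piece of $a$, where it is successively at most $a$, equal to $a$, and at least $a$. Finally it is equal to $b$ again. This gives (\textbf{A3}); the other conditions and the additivity of $d$ are clear.

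For $\xi$ we compare $\oplus$ with $\svee$, which is the ordinal sum of the symmetric maxima of the pieces. Take a triple of nonzero elements lying in no single piece, and consider the highest piece containing one of them. If it contains only one entry, all three values equal that entry. If it contains two entries $x,y$, the values are all equal to $x\oplus y$ when $y\neq-x$, and they are $z,0,0$ when $y=-x$. So such a triple is non-associative for $\oplus$ exactly when it is so for $\svee$. The result follows from $\xi(\svee)=0$.
\end{proof}

\begin{thm}\label{th:sharp}
Fix $1<\alpha\leq2$. For all large $n$ there is an odd addition on $L$ with $d\geq n^\alpha/2$ and $\xi=O(n^{(3\alpha-1)/2})$. For $\alpha=2$ one can take $d=(1-o(1))n^2$.
\end{thm}
\begin{proof}
For $\alpha=2$, apply Lemma \ref{lem:gadget} with $\kappa=k$. For $\alpha<2$, put $\kappa:=\lceil n^{\alpha-1}\rceil$. Take the ordinal sum of $\lfloor k/\kappa\rfloor$ copies of the addition of Lemma \ref{lem:gadget} and of $\svee$ on the remaining elements. Then $d=(2+o(1))n^\alpha$ and $\xi=O(n\kappa^{3/2})$.
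\end{proof}

\section{Stability of the symmetric maximum}
Our main result says that the exponents in Theorem \ref{th:sharp} cannot be lowered.

\begin{thm}\label{th:main}
For every $\delta>0$ there is a constant $K_\delta$ such that every addition on a symmetric chain with $n$ elements satisfies
\[
d\leq K_\delta\,n^{\delta}\bigl(n+n^{1/3}\xi^{2/3}\bigr).
\]
\end{thm}
The proof is completed in the Appendix. Its idea is as follows. If $\xi$ is small, translations almost commute. If $d$ is large, there is a region where applying $T_b$ leaves a trace of $b$ which other translations do not erase. Applying a large constant number of translations would then produce more different outcomes than $L$ has room for. Since translations are not injective, we first need a substitute for cancellation.

\subsection{Reversible translations}
Fix an integer $u\geq1$. A \emph{letter} is an element $b$ with $|b|\leq k-u$. For a letter $b$, put
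\[
R_b^+:=T_{-b+u}T_b,\qquad R_b^-:=T_{-b-u}T_b.
\]
The pair $(z,b)$ is \emph{regular} if $R_b^-z\leq z\leq R_b^+z$. This holds whenever neither of the triples $(b,-b\pm u,z)$ is defective.

A \emph{segment} is an interval $J=[p,q]$ of $L$ with $p\leq q$. It is \emph{proper} if $p<q$. For an isotone map $T$ we write $TJ:=[Tp,Tq]$. A \emph{packing} is an indexed family of proper segments such that any two members $[p,q]$, $[p',q']$ satisfy $q\leq p'$ or $q'\leq p$. A point is an endpoint of at most two members of a packing. The images of the members under an isotone map form a packing, provided they are proper.

\begin{defn}
A letter $b$ is \emph{reversible} on $[p,q]$ if
\begin{equation}\label{eq:rev}
R_b^-p\leq p,\qquad q\leq R_b^+q,\qquad R_b^+p\leq R_b^-q.
\end{equation}
\end{defn}

\begin{lem}\label{lem:rev}
Let $J=[p,q]$ be a segment.
\begin{itemize}
\item[(i)] If $J$ is proper and $b$ is reversible on $J$, then $T_bJ$ is proper.
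\item[(ii)] Let $b$ and $b\pm2u$ be letters, and let $y\in L$ satisfy
\[
p\oplus b\leq y\oplus(b-2u),\qquad y\oplus(b+2u)\leq q\oplus b.
\]
If $(p,b)$, $(q,b)$ and $(y,b\pm2u)$ are regular, then $b$ is reversible on $J$.
\end{itemize}
\end{lem}
\begin{proof}
(i) If $T_bp=T_bq$, then $q\leq R_b^+q=R_b^+p\leq R_b^-q=R_b^-p\leq p$.

(ii) The first two inequalities of (\ref{eq:rev}) follow from regularity. For the third,
\[
R_b^+p\leq R^-_{b-2u}y\leq y\leq R^+_{b+2u}y\leq R_b^-q.\qedhere
\]
\end{proof}

Condition (\ref{eq:rev}) consists of weak inequalities only, so isotone maps commuting with $R_b^\pm$ preserve it. Let $e(x,y)$ be the number of $z$ such that $(x,y,z)$ is defective, and put
\[
e_u(x,b):=e(x,b)+e(x,-b+u)+e(x,-b-u).
\]

\begin{lem}\label{lem:transport}
Let $b$ be reversible on every member of a packing, and let $x\in L$. For all but at most $2e_u(x,b)$ members $J$, we have $T_xT_bJ=T_bT_xJ$, and $b$ is reversible on $T_xJ$.
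\end{lem}
\begin{proof}
The segments $T_bJ$ form a packing by Lemma \ref{lem:rev} (i). Discard $J$ if $(x,b,z)$ is defective for an endpoint $z$ of $J$, or if one of $(x,-b\pm u,z')$ is defective for an endpoint $z'$ of $T_bJ$. At most $2e_u(x,b)$ members are discarded. At both endpoints of any other member, $T_x$ commutes with $T_b$, $R_b^+$ and $R_b^-$. It remains to apply $T_x$ to (\ref{eq:rev}).
\end{proof}

The \emph{lifetime} $\tau_c(J)\in\{0,1,\ldots,\infty\}$ is the number of $t\geq0$ for which $T_c^tJ$ is proper. A packing $\J$ is \emph{$c$-wandering} if the proper segments $T_c^tJ$, indexed by the pairs $(J,t)$ with $J\in\J$ and $t\geq0$, form a packing. Its members then have finite lifetimes.

\begin{rem}\label{rem:wander}
A packing contained in $[p,q]$ is $c$-wandering if $p\oplus c\geq q$ or $q\oplus c\leq p$. Indeed, we then have $T_c^tq\leq T_c^{t+1}p$ for all $t$, or $T_c^{t+1}q\leq T_c^tp$ for all $t$.
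\end{rem}

\begin{lem}\label{lem:life}
Let $b$ be reversible on every member of a $c$-wandering packing $\J$. After discarding at most $2e_u(c,b)$ members, the segments $T_bJ$ form a $c$-wandering packing, and $\tau_c(T_bJ)=\tau_c(J)$.
\end{lem}
\begin{proof}
Apply Lemma \ref{lem:transport}, with $x=c$, to the packing of all proper segments $T_c^tJ$ on which $b$ is reversible. Discard $J$ if one of its iterates is exceptional. For any other $J$, induction on $t$ shows that, for $0\leq t\leq\tau_c(J)$, the letter $b$ is reversible on $T_c^tJ$ and
\[
T_c^tT_bJ=T_bT_c^tJ.
\]
This segment is proper for $t<\tau_c(J)$ by Lemma \ref{lem:rev} (i), and it is not proper for $t=\tau_c(J)$. The proper ones are the images under $T_b$ of members of a packing, so they form a packing.
\end{proof}

\subsection{Coherent systems}
\begin{defn}
A \emph{system} $(\J,C)$ consists of a nonempty packing and a nonempty set of letters. Its \emph{density} is the proportion of pairs $(J,b)\in\J\times C$ such that $b$ is reversible on $J$. Its \emph{loss} is the mean over $(x,b)\in C^2$ of
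\[
\varepsilon(x,b):=\min\{1,\,2e_u(x,b)/|\J|\}.
\]
The system is \emph{$\eta$-coherent} if its density is at least $1/4$ and its loss is at most $\eta$.
\end{defn}

Given a system and an integer $r\geq1$, choose $J\in\J$ and $b_1,\ldots,b_r,c\in C$ independently and uniformly. Put $J_0:=J$ and $J_i:=T_{b_i}J_{i-1}$. Let $\E$ be the event that all of $b_1,\ldots,b_r$ are reversible on $J$.

\begin{lem}\label{lem:word}
Let $(\J,C)$ be $\eta$-coherent.
\begin{itemize}
\item[(i)] $\Pr(\E)\geq4^{-r}$, and $\Pr(\E,\ J_r\text{ is not proper})\leq r^2\eta$.
\item[(ii)] If $\J$ is $x$-wandering for every $x\in C$, then for each $j$,
\[
\Pr\bigl(\E,\ \tau_c(J_r)\neq\tau_c(J)\bigr)\leq2r^2\eta,\qquad
\Pr\bigl(\E,\ \tau_{b_j}(J_r)=\tau_{b_j}(J)\bigr)\leq2r^2\eta.
\]
\end{itemize}
\end{lem}
\begin{proof}
(i) The first bound is Jensen's inequality. For the second, fix the letters and start from the members of $\J$ for which $\E$ holds. We maintain the following property: before step $i$, the surviving segments $J_{i-1}$ form a packing, and $b_i,\ldots,b_r$ are reversible on them. The segments $J_i$ then form a packing by Lemma \ref{lem:rev} (i). For each $j>i$, Lemma \ref{lem:transport} shows that $b_j$ is reversible on $J_i$, after discarding at most $\varepsilon(b_i,b_j)|\J|$ members. Averaging over the letters gives the bound.

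(ii) Maintain in addition that the surviving segments $J_i$ form a $c$-wandering packing, with $\tau_c(J_i)=\tau_c(J)$. By Lemma \ref{lem:life}, this costs at most $\varepsilon(c,b_i)|\J|$ further members at step $i$. This gives the first bound.

For the second, do the same with $b_j$ in place of $c$, at the steps $i\neq j$. At step $j$ nothing more is discarded: applying $T_{b_j}$ keeps the packing $b_j$-wandering and lowers each of the finite lifetimes $\tau_{b_j}$ by one. So $\tau_{b_j}(J_r)=\tau_{b_j}(J)-1$ for all survivors. Each pair $(b_j,b_i)$ with $i\neq j$ is uniform on $C^2$, and the bound follows.
\end{proof}

We now exclude two kinds of coherent systems. In both propositions, $\sigma>0$ is fixed, $\eta:=n^{-\sigma}$, and $n$ exceeds a bound depending only on $\sigma$. In both proofs we take $r:=\lceil6/\sigma\rceil$.

\begin{prop}\label{prop:wander}
There is no $\eta$-coherent system $(\J,C)$ such that $\J$ is $x$-wandering for every $x\in C$.
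\end{prop}
\begin{proof}
For segments $J,J'$, let $X(J,J'):=\{x\in C\mid\tau_x(J')\neq\tau_x(J)\}$, and put $X:=X(J,J_r)$. By Lemma \ref{lem:word} (ii) and Markov's inequality,
\[
\Pr\bigl(\E,\ |X|>\sqrt\eta\,|C|\bigr)\leq2r^2\sqrt\eta,\qquad
\Pr\bigl(\E,\ \text{some } b_j\notin X\bigr)\leq2r^3\eta.
\]
In the rest of $\E$, there is a segment $J'$ such that $X(J,J')$ has at most $\sqrt\eta\,|C|$ elements and contains $b_1,\ldots,b_r$. There are at most $n^2$ segments $J'$, so this has probability at most $n^2\eta^{r/2}\leq1/n$. Thus
\[
4^{-r}\leq2r^2\sqrt\eta+2r^3\eta+1/n,
\]
which is false for large $n$.
\end{proof}

\begin{prop}\label{prop:growth}
There is no $\eta$-coherent system $(\J,C)$ with positive letters such that, for some integer $g$ with $1\leq g\leq\eta|C|$, all $[p,q]\in\J$ and all $b,b'\in C$ satisfy
\begin{equation}\label{eq:growth}
q\leq p\oplus b,\qquad\text{and}\qquad (p\oplus b)\oplus b\leq p\oplus b'\quad\text{if } b'\geq b+g.
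\end{equation}
\end{prop}
\begin{proof}
Call $(b_1,\ldots,b_r)$ \emph{spread} if $b_{i+1}\geq b_i+g$ for all $i<r$. Two of the random letters differ by less than $g$ with probability at most $r^2\eta$, and $\E$ is symmetric in the letters. By Lemma \ref{lem:word} (i),
\begin{equation}\label{eq:spread}
\Pr(\text{the sequence is spread and } J_r\text{ is proper})\geq\frac{4^{-r}-r^2\eta}{r!}-r^2\eta.
\end{equation}

Fix $J=[p,q]$. For a spread sequence, (\ref{eq:growth}) gives by induction on $i$
\[
T_{b_i}\cdots T_{b_1}q\leq(p\oplus b_i)\oplus b_i\leq p\oplus b'\qquad\text{for all } b'\in C,\ b'\geq b_i+g.
\]
Consider two spread sequences $(b_j)$, $(b'_j)$ whose final segments are proper and have the same left endpoint, and suppose that $b_j=b'_j$ for all $j>i$. If $b'_i\geq b_i+g$, then
\[
T_{b_i}\cdots T_{b_1}q\leq p\oplus b'_i\leq T_{b'_i}\cdots T_{b'_1}p.
\]
Applying the remaining translations, we find that the right endpoint of the first final segment is at most the common left endpoint, a contradiction. By symmetry, $|b_i-b'_i|<g$.

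Hence the left endpoint of $J_r$ and the letters $b_{i+1},\ldots,b_r$ leave at most $g$ choices for $b_i$. The probability in (\ref{eq:spread}) is therefore at most $n(g/|C|)^r\leq n\eta^r\leq n^{-5}$, a contradiction for large $n$.
\end{proof}

The Appendix shows that an addition violating Theorem \ref{th:main} would contain one of these two systems. Together, Theorems \ref{th:sharp} and \ref{th:main} give the following summary.

\begin{cor}\label{cor:profile}
Let $n\to\infty$.
\begin{itemize}
\item[(i)] For fixed $1<\alpha\leq2$, the least excess of an addition with $d\geq n^\alpha/2$ is $n^{(3\alpha-1)/2+o(1)}$. The same holds among odd additions.
\item[(ii)] For fixed $\delta>0$, additions with $\nu\leq n^{5/2-\delta}$ have $d=o(n^2)$. Some additions have $\nu=O(n^{5/2})$ and $d=(1-o(1))n^2$.
\item[(iii)] Additions with $\nu=O(n^2)$ have $d\leq n^{5/3+o(1)}$, and the exponent $5/3$ is attained.
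\end{itemize}
\end{cor}

\section{Applications and perspectives}
We first return to the search for a ring. The symmetric minimum does not distribute over $\svee$ on the whole of $L$ \cite{gra04}. Consider instead the signed {\L}ukasiewicz product, a finite version of one of the pseudo-multiplications of \cite{grbafo04}:
\[
a\otimes b:=\sign(ab)\max(0,|a|+|b|-k).
\]
It is commutative and associative, with neutral element $k$. It also distributes over $\svee$. Indeed, $h(x):=a\otimes x$ is odd, and if $|x|>|y|$ then either $h(x)=h(y)=0$ or $|h(x)|>|h(y)|$. So $(L,\svee,\otimes)$ satisfies all the axioms of a commutative ring with unit, except for $(n-1)^2$ instances of the associativity of addition. By Theorem \ref{th:min}, no structure on $L$ whose sum satisfies (\textbf{A1})--(\textbf{A3}) has fewer failures, and any which has as few uses $\svee$.

A second application concerns rounded arithmetic. Let $F=-F$ be a set of $n$ real numbers containing $0$, and let $\mathrm{fl}:\mathbb{R}\longrightarrow F$ be an isotone map fixing $F$ pointwise. Then $\mathrm{fl}(a+b)$ is an addition on $F$. This covers symmetric fixed-point and floating-point formats with a single zero and saturating overflow, under directed rounding or rounding to nearest. However $F$ and $\mathrm{fl}$ are designed, at least $(n-1)^2$ triples are non-associative. If a fixed positive proportion of the sums differ from the operand of larger magnitude, at least $n^{5/2-o(1)}$ triples are.

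Three questions remain open. The first is whether the factor $n^\delta$ in Theorem \ref{th:main} can be replaced by a power of $\log n$. The second is the least excess when $d\leq n$, a range in which Theorem \ref{th:main} gives no information. The third is what happens without commutativity, which our proofs use throughout.

\appendix
\section{Proof of Theorem \ref{th:main}}
We begin with a lemma which uses only commutativity and isotonicity. Let $1\leq v\leq W$ be integers. A \emph{block} is an interval of $L$ with $4W$ elements, and its \emph{core} consists of its $2W$ middle elements. For $y,z$ in cores, the pair $(y,z)$ is \emph{flat} if both of the following hold:
\[
P^-(y,z):\ (y-W)\oplus z\leq y\oplus(z-v),\qquad
P^+(y,z):\ y\oplus(z+v)\leq(y+W)\oplus z.
\]

\begin{lem}\label{lem:flat}
Let $I,I'$ be cores. For all but at most $16vW$ pairs $(y,z)\in I\times I'$, one of $(y,z)$ and $(z,y)$ is flat.
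\end{lem}
\begin{proof}
If $P^+(y,z)$ fails, then $P^+(z,y)$ holds, because
\[
z\oplus(y+v)\leq(y+W)\oplus z<y\oplus(z+v)\leq(z+W)\oplus y.
\]
Likewise, if $P^-(y,z)$ fails then $P^-(z,y)$ holds. So for an exceptional pair, either $P^+(y,z)$ and $P^-(z,y)$ both fail, or the same happens with $y$ and $z$ exchanged.

Two pairs $(y,z)$ and $(y+t,z+t)$ with $v\leq t\leq W$ cannot both be of the first kind, since this would give
\[
(y+W)\oplus z<y\oplus(z+v)\leq(y+t-v)\oplus(z+t)<(y+t)\oplus(z+t-W)\leq(y+W)\oplus z.
\]
Thus among $W$ consecutive pairs on a diagonal, at most $v$ are of the first kind. There are fewer than $4W$ diagonals, each with at most $2W$ pairs. So at most $8vW$ pairs are of the first kind, and the same bound holds for the second.
\end{proof}

The next proposition is a local form of the theorem.

\begin{prop}\label{prop:local}
Let $\sigma>0$, and let $n$ exceed a bound depending only on $\sigma$. Let $\beta,\ell\geq1$ be integers, and let $Z\subseteq L$ be a set of $m\geq n^{10\sigma}$ elements of the same sign such that
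\begin{equation}\label{eq:Z}
\beta+4\ell\leq|z|<\beta+10\ell,\qquad z\oplus\beta>z,\qquad\forall z\in Z.
\end{equation}
Put $A:=\{x\in L\mid\beta\leq|x|<\beta+11\ell\}$. Then the number $N$ of essential triples $(x,y,z)$ with $x,y\in A$ is at least $m^{3/2}\ell n^{-5\sigma}$.
\end{prop}
\begin{proof}
Suppose not. Asymptotic notation refers to $n\to\infty$ with $\sigma$ fixed, uniformly in all other data. Put
\[
B:=[\beta,\beta+2\ell-1],\qquad W:=\lceil\sqrt m\,\rceil,\qquad w:=\lceil\sqrt m\,n^{-\sigma}\rceil,\qquad s:=\lfloor\ell n^{-\sigma}/10\rfloor.
\]
Since $n^{10\sigma}\leq m\leq6\ell$, we have $w=o(W)$, $W=o(s)$ and $wW=o(\ell)$. Moreover,
\begin{equation}\label{eq:N}
N/w\leq m\ell n^{-4\sigma},\qquad NW\leq2m^2\ell n^{-5\sigma}.
\end{equation}
Choose $u\in[1,w]$ such that at most $N/w$ of the $N$ triples have $|x+y|=u$. We use this $u$ in the definitions of Section 5, and we put $v:=2u$ in Lemma \ref{lem:flat}. Call a letter $b$ \emph{admissible} if $b$, $b-u$ and $b+u$ belong to $A$. Two estimates will be needed.

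If $b$ is admissible and $(z,b)$ is not regular, then one of the triples $(b,-b\pm u,z)$ is defective. That triple is essential unless $b\in\{-z,z-u,z+u\}$. So for any $Y\subseteq L$,
\begin{equation}\label{eq:irr}
\#\{(z,b)\mid z\in Y,\ b\text{ admissible},\ (z,b)\text{ not regular}\}\leq m\ell n^{-4\sigma}+3|Y|.
\end{equation}

Next, a system $(\J,C)$ whose letters are admissible and of the same sign has loss at most
\begin{equation}\label{eq:loss}
\frac{6N}{|\J||C|^2}+\frac{12}{|\J|}+\frac{2}{|C|}.
\end{equation}
Indeed, the pairs with $x=b\pm u$ contribute at most $2/|C|$. For any other pair in $C^2$, $x$ is opposite to none of $b$, $-b+u$, $-b-u$. Each of the three terms of $e_u(x,b)$ then counts at most two triples which are not essential. The essential triples counted by each term add up to at most $N$ over all pairs.

Call a system \emph{robust} if its density is at least $1/3$ and its loss is at most $n^{-\sigma}/2$. A robust system is $n^{-\sigma}$-coherent, and it remains so after deleting at most one twelfth of its segments.

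\medskip
\emph{Step 1. Let each of $Y_1,Y_2\subseteq A$ be a union of pairwise disjoint blocks of one sign, with
\[
|Y_1|\geq mn^{-\sigma}/200,\qquad |Y_2|\geq\ell n^{-\sigma}/200.
\]
Then for $(i,j)=(1,2)$ or $(2,1)$ there is a robust system $(\J,C)$, where $\J$ has one segment in each block of $Y_i$ and $C$ is the union of the cores of the blocks of $Y_j$.}

Let $C_i$ be the union of the cores in $Y_i$. By Lemma \ref{lem:flat}, for all but a proportion $o(1)$ of the pairs $(y,z)\in C_1\times C_2$, one of $(y,z)$ and $(z,y)$ is flat. We also require the eight pairs
\[
(y\pm W,z),\qquad(y,z\pm2u),\qquad(z\pm W,y),\qquad(z,y\pm2u)
\]
to be regular. Their letters are admissible, since $3u\leq W$. By (\ref{eq:irr}), this excludes at most $8m\ell n^{-4\sigma}+12(|Y_1|+|Y_2|)=o(|Y_1||Y_2|)$ pairs $(y,z)$.

By Lemma \ref{lem:rev} (ii), there is therefore a choice of $(i,j)$ such that $z$ is reversible on $[y-W,y+W]$ for at least a third of the pairs $(y,z)\in C_i\times C_j$. Take one point $y$ in each core of $Y_i$, at the same position in all cores, and let $\J$ consist of the segments $[y-W,y+W]$. Averaging over the $2W$ positions, we can make the density of $(\J,C_j)$ at least $1/3$.

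We have $|\J|=|Y_i|/(4W)$ and $|C_j|=|Y_j|/2$. Both $|Y_1|$ and $|Y_2|$ are $\Omega(mn^{-\sigma})$, so $|\J|$ and $|C_j|$ are $\Omega(n^{4\sigma})$. Also $|Y_i||Y_j|^2=\Omega(m^2\ell n^{-3\sigma})$. By (\ref{eq:N}) and (\ref{eq:loss}), the loss is $O(n^{-2\sigma})$, so the system is robust.

\medskip
\emph{Step 2. If $[a,a+s]\subseteq B$, then $a\oplus a\leq a+s$.}

Otherwise, apply Step 1 with $Y_1=Y_2$ a union of $\lfloor s/(4W)\rfloor$ disjoint blocks in $[a,a+s]$. This set has at least $\ell n^{-\sigma}/20\geq mn^{-\sigma}/120$ elements. Each letter $c$ of the resulting system satisfies $a\oplus c\geq a\oplus a>a+s$. By Remark \ref{rem:wander}, this contradicts Proposition \ref{prop:wander}.

\medskip
\emph{Step 3. There is no robust system with $C\subseteq B$, $|C|\geq\ell/3$ and $|\J|\geq\sqrt m/16$, in which every $[p,q]\in\J$ satisfies $|p|\geq\beta+2\ell$ and $q\leq p\oplus b$ for all $b\in C$.}

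Call a point $p$ with $|p|\geq\beta+2\ell$ \emph{bad} if $(x,y,p)$ is defective for at least $s^2$ pairs $(x,y)\in B^2$. These triples are essential, so there are at most $N/s^2=O(\sqrt m\,n^{-3\sigma})$ bad points. Delete the segments whose left endpoint is bad. The remaining system is $n^{-\sigma}$-coherent.

Let $[p,q]$ be a remaining segment, and let $b,b'\in C$ with $b'\geq b+2s$. There are $x,y\in[b,b+s-1]$ such that $(x,y,p)$ is not defective. Step 2 with $a=b+s$ gives $x\oplus y\leq b+2s$. Hence
\[
(p\oplus b)\oplus b\leq(p\oplus x)\oplus y=p\oplus(x\oplus y)\leq p\oplus b'.
\]
Since $2s\leq n^{-\sigma}|C|$, this contradicts Proposition \ref{prop:growth} with $g=2s$.

\medskip
\emph{Step 4. Conclusion.} We distinguish two cases.

Suppose first that at least half of the elements $z\in Z$ satisfy $z\oplus(\beta+\ell)<z+4W$. Let $\J$ consist of the segments $[z,z+1]$ for these $z$, and let $C:=[\beta+3u,\beta+\ell-3u]$. By (\ref{eq:Z}), $z+1\leq z\oplus b$ for all $b\in C$. For each such $z$, the isotone map $b\mapsto z\oplus b$ takes at most $4W$ values on $[\beta,\beta+\ell]$. So it is constant on $[b-2u,b+2u]$ for all but at most $16uW=o(\ell)$ letters $b\in C$.

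Apply Lemma \ref{lem:rev} (ii) with $p=y=z$ and $q=z+1$. By (\ref{eq:irr}), its regularity assumptions fail for only $o(m\ell)$ pairs $(z,b)$. So the density is $1-o(1)$. By (\ref{eq:loss}), the loss is $O(n^{-5\sigma})$. This contradicts Step 3.

Suppose now that at least half of the elements $z\in Z$ satisfy $z\oplus(\beta+\ell)\geq z+4W$. Choosing greedily from the left, we find at least $m/(8W)$ disjoint blocks $[z,z+4W-1]$ starting at such elements. Let $Y_1$ be their union. Since $4W\leq\ell$, its elements have the same sign, belong to $A$, and have absolute value at least $\beta+3\ell$. Let $Y_2$ be a union of $\lfloor\ell/(4W)\rfloor$ disjoint blocks in $[\beta+\ell,\beta+2\ell-1]$, and apply Step 1.

If the letters lie in $Y_1$, then the packing lies in $[0,\beta+2\ell]$. Each letter $c$ satisfies $0\oplus c\geq\beta+2\ell$ or $(\beta+2\ell)\oplus c\leq0$, according to its sign. By Remark \ref{rem:wander}, this contradicts Proposition \ref{prop:wander}.

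If the letters lie in $Y_2$, then $|C|\geq\ell/3$ and $|\J|\geq\sqrt m/16$. The segment $[p,q]$ in the block starting at $z$ satisfies $p\oplus b\geq z\oplus(\beta+\ell)\geq z+4W\geq q$ for all $b\in C$. This contradicts Step 3.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Put $\sigma:=\delta/11$. We may assume that $n$ is large, by the choice of $K_\delta$. Replacing $\oplus$ by its dual if necessary, there are at least $d/4$ pairs $(z,b)$ with $0<b\leq|z|$ and $z\oplus b\neq z\svee b$. At most $5n$ of them have $|z|-b\leq4$.

For any other such pair we have $z\svee b=z$, so $z\oplus b>z$. Let $\ell$ be the power of two with $5\ell\leq|z|-b<10\ell$, and let $\beta$ be the least multiple of $\ell$ with $\beta\geq b$. Then $z$ satisfies (\ref{eq:Z}).

Fix $\ell$. For each positive multiple $\beta\leq k$ of $\ell$ and each sign, consider the set of all $z$ of that sign satisfying (\ref{eq:Z}). This gives at most $n/\ell$ sets $Z_i$. Write $m_i:=|Z_i|$, and let $N_i$ be the corresponding number $N$ of Proposition \ref{prop:local}. The set $Z_i$ accounts for at most $\ell m_i$ pairs.

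Each element of $L$ belongs to $A$ for at most $11$ values of $\beta$. Hence Theorem \ref{th:min} (i) gives $\sum_iN_i\leq22\cdot\frac32\xi=33\xi$. The sets with $m_i<n^{10\sigma}$ account for at most $n^{1+10\sigma}$ pairs. For the others, H\"older's inequality and Proposition \ref{prop:local} give
\[
\sum_i\ell m_i\leq\Bigl(\sum_i\ell m_i^{3/2}\Bigr)^{2/3}\Bigl(\sum_i\ell\Bigr)^{1/3}\leq(33\,\xi\,n^{5\sigma})^{2/3}\,n^{1/3}.
\]
There are at most $\log_2n$ values of $\ell$. Therefore
\[
\frac d4\leq5n+\log_2n\,\Bigl(n^{1+10\sigma}+(33\,\xi\,n^{5\sigma})^{2/3}n^{1/3}\Bigr),
\]
and the theorem follows, since $10\sigma<\delta$.
\end{proof}

\end{document}
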